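\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage{cite}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rsup}{\mathcal{R}_{\mathrm{sup}}}
\DeclareMathOperator{\lcm}{lcm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Multilevel Secret Sharing with Separated Ramps:\\ The Exact Worst-Case Loss of Superposition Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure symmetric multilevel diversity coding, each source has a security threshold and a reconstruction threshold. The interval between them is its \emph{ramp}, and the length of the ramp is its \emph{gap}. We call a problem \emph{separated} if the ramp of every protected source is disjoint from all other ramps. These are known to be the problems in which encoding the sources one by one (\emph{superposition coding}) minimizes the sum rate. We determine how much superposition coding can lose on the rest of the rate region. If a separated problem has at most $m$ distinct gaps, then every admissible rate tuple, multiplied by $2m(1-2^{-1/m})$, is achieved by superposition coding. Explicit linear codes show that no smaller factor works for all numbers of encoders and sources. The factor equals $1$ when the gap is constant, as it is in sliding multilevel secret sharing, and it increases to $2\ln 2\approx1.386$. For any two prescribed gaps, the worst-case factor is found in closed form. Moreover, superposition coding achieves the entire rate region of every separated problem with gaps in a set $\cS$ if and only if $\lcm(1,\ldots,s)$ divides $s'-s$ for all $s<s'$ in $\cS$.
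\end{abstract}

\section{Introduction}
In symmetric multilevel diversity coding (SMDC), independent sources are stored by $L$ encoders, and each source must be recoverable from any prescribed number of them. The simplest strategy, \emph{superposition coding}, gives every source its own code. It minimizes the sum rate \cite{RYH}, and Yeung and Zhang \cite{YZ} proved that it achieves the entire rate region. The inequalities of this region were made explicit in \cite{GY}. Superposition coding remains optimal when all sources are jointly protected against a fixed number of encoders \cite{BLLLM,JML}.

A single protected source gives the ramp secret sharing problem \cite{Shamir,BM,Yamamoto}. Any $\alpha$ encoders must determine the source, and any $N<\alpha$ encoders must reveal nothing about it. We call $(N,\alpha]$ the \emph{ramp} of the source and $\alpha-N$ its \emph{gap}. The thresholds enter the rate region only through the gap. Schemes that share several secrets at once were studied, for example, in \cite{DM,WLK}.

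Guo, Tian, Liu, and Yeung \cite{GTLY} gave each source of an SMDC system its own security threshold. They proved that superposition coding minimizes the sum rate exactly when the ramp of every protected source is disjoint from all other ramps. We call such problems \emph{separated}. In the sliding model of Guo, Guo, Xu, Li, Jin, and Yeung \cite{sliding}, all protected sources have the same gap $s$. For $s=1$, superposition coding achieves the entire rate region \cite[Theorem~1]{sliding}, \cite[Corollary~2.1]{GTLY}. The same conclusion is stated, with the proof omitted, when only the sources at levels $s,2s,\ldots,L$ are present \cite[Remark~3]{sliding}. Both of these problems are separated. The explanation offered is that none of their sources can serve as a key for another \cite[Remark~1]{sliding}, \cite[Remark~6]{GTLY}.

This explanation makes no use of the gap being constant, so we ask how far the conclusion extends when the gap may vary. We give an exact answer in terms of the \emph{loss} of superposition coding, which is the least factor by which all admissible rate tuples must be multiplied before superposition coding achieves them. Our results concern separated problems, and each worst case is taken over the numbers of encoders and sources, the thresholds, and the entropies.
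\begin{enumerate}
\item With at most $m$ distinct gaps, the worst-case loss is exactly $2m(1-2^{-1/m})$ (Theorem~\ref{thm-m}). Hence, whenever superposition coding is sum-rate optimal, it is within a factor $2\ln2$ of optimal on the entire rate region, and this constant is the best possible.
\item For any two prescribed gaps, we obtain the worst-case loss in closed form (Theorem~\ref{thm-two}). It depends on the remainders of their difference.
\item The worst-case loss for gaps in a set $\cS$ equals $1$ if and only if $\lcm(1,\ldots,s)$ divides $s'-s$ for all $s<s'$ in $\cS$ (Theorem~\ref{thm-lcm}). The two statements of \cite{sliding} above belong to the cases $\cS=\{1\}$ and $\cS=\{s\}$.
\end{enumerate}

The converse builds on the telescoping of conditional entropies in the proof of \cite[Theorem~1]{sliding}, and it describes the superposition region by supporting hyperplanes as in \cite{YZ,GY}. The new step is an inequality that joins two overlapping groups of encoders and pays only for the overlap. We iterate it after rounding weights to powers of two with a variable offset. That rounding device is familiar from lot sizing \cite{Roundy}, and a constant of similar form occurs in periodic scheduling \cite{LL}. Our codes use Shamir's scheme \cite{Shamir} and, like hierarchical secret sharing \cite{Tassa}, obtain several thresholds from one polynomial.

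Section~\ref{sec-form} defines the problem. Section~\ref{sec-tools} presents the coding scheme and the converse inequalities. The worst-case loss is determined in Section~\ref{sec-loss}, and the gap sets without loss are characterized in Section~\ref{sec-opt}. Section~\ref{sec-concl} concludes. The two lemmas of Section~\ref{sec-tools} are proved in the appendices.

\section{Problem Formulation}\label{sec-form}
\subsection{Multilevel Secret Sharing with Separated Ramps}
Write $[b]=\{1,\ldots,b\}$, with $[0]=\emptyset$, and let $\cL=[L]$ index the encoders. There are $M$ independent sources $\bm X_1,\ldots,\bm X_M$, and $\bm X_{<i}$ denotes $(\bm X_1,\ldots,\bm X_{i-1})$. Source $i$ has thresholds $0\le N_i<\alpha_i\le L$ and gap $s_i=\alpha_i-N_i$, where $\alpha_1<\cdots<\alpha_M$. It is \emph{protected} if $N_i>0$.

In a code, Encoder-$l$ outputs a function $W_l\in\mathcal W_l$ of the sources and of an independent key. The key is shared by the encoders and has arbitrary finite size. With $W_{\cB}=(W_l:l\in\cB)$, we require for every $i$ that
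\begin{align}
H(\bm X_i|W_{\cU})&=0, &&\text{if } |\cU|\ge\alpha_i,\label{recover}\\
H(\bm X_i|W_{\cA})&=H(\bm X_i), &&\text{if } |\cA|\le N_i.\label{secure}
\end{align}
As in \cite{GTLY} and in the constructions of \cite{sliding}, the sources are uniformly distributed. Our converse proofs do not use this assumption.

Given source entropies $H_1,\ldots,H_M\ge0$, a tuple $\bm R=(R_1,\ldots,R_L)$ is \emph{admissible} if for every $\epsilon>0$ there are an integer $n\geq1$ and a code with $H(\bm X_i)\ge n(H_i-\epsilon)$ and $\log|\mathcal W_l|\le n(R_l+\epsilon)$ for all $i$ and $l$. The admissible tuples form the rate region $\cR$.

\begin{definition}
A problem is \emph{separated} if, for all $i<i'$,
\begin{equation}
\alpha_i\le N_{i'}\qquad\text{or}\qquad N_i=N_{i'}=0.\label{separated}
\end{equation}
\end{definition}

The $(L,s)$ multilevel secret sharing problem of \cite{sliding} has $s_i=s$ for all $i$. After its constant sources are deleted, it is separated when the remaining levels $\alpha_i$ are at least $s$ apart.

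\subsection{Ramp Secret Sharing and Superposition Coding}
Let $\cR(L,s,H)$ consist of the nonnegative $L$-tuples in which every $s$ coordinates sum to at least $H$. This is the rate region of one source with entropy $H$ and gap $s$ \cite{BLLLM}, \cite[Lemma~1]{GTLY}. Superposition coding therefore achieves the Minkowski sum
\begin{equation}
\Rsup=\sum_{i=1}^M\cR(L,s_i,H_i)=\sum_{s=1}^L\cR(L,s,G_s),\qquad\text{where } G_s=\sum_{i:\,s_i=s}H_i.\label{Rsup}
\end{equation}
The following result explains the role of \eqref{separated}. It is not needed in our proofs.

\begin{lemma}[{\cite[Theorem~1]{GTLY}}]
Suppose that all $H_i$ are positive. Then $\cR$ and $\Rsup$ have the same minimum sum rate if and only if the problem is separated.
\end{lemma}

\begin{definition}
The \emph{loss} of a problem is $\inf\{\gamma\ge1:\gamma\cR\subseteq\Rsup\}$. For a nonempty set $\cS$ of positive integers, $\Gamma(\cS)$ is the supremum of the losses of all separated problems whose gaps lie in $\cS$.
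\end{definition}

Since $\Rsup$ is closed, the loss equals $1$ exactly when $\cR=\Rsup$. For a nonnegative weight vector $\bm\lambda$, let
\begin{equation}
f_s(\bm\lambda)=\min\{\bm\lambda\cdot\bm r:\bm r\in\cR(L,s,1)\}.
\end{equation}
The region $\Rsup$ is a polyhedron that is closed under increasing coordinates. Consequently,
\begin{equation}
\gamma\bm R\in\Rsup\iff\gamma\,\bm\lambda\cdot\bm R\ge\sum_{i=1}^Mf_{s_i}(\bm\lambda)H_i\quad\text{for all }\bm\lambda\ge\bm0.\label{dual}
\end{equation}
Each $f_s$ is a minimum of finitely many linear functions, so it suffices to check \eqref{dual} for strictly positive weights.

\section{A Joint Coding Scheme and Converse Inequalities}\label{sec-tools}
\subsection{The Coding Scheme}
The scheme uses $z$ \emph{silent} encoders that store nothing, $p$ \emph{small} encoders, and a number of \emph{large} encoders. The small encoders store evaluations of $\nu$ random polynomials of degree less than $p$. Once the coefficients of degree at least $t$ are known, any $t$ evaluations determine the next coefficient. Thus the same stored symbols provide a decreasing sequence of thresholds as successive sources are decoded.

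The coefficients are indexed by the cells of $[\nu]\times[p]$, and source $i$ is masked by the coefficients in a set $F_i$. The next lemma gives conditions under which this works.

\begin{lemma}\label{lem-code}
Let $z\ge0$, let $F_1,\ldots,F_M$ be a partition of $[\nu]\times[p]$, and let $d_1,\ldots,d_M\in[p]$. Suppose that
\begin{enumerate}
\item[(a)] if $(j,t)\in F_i$, $(j,t')\in F_{i'}$, and $t'<t$, then $i'>i$;
\item[(b)] for every $i$ and every integer $0\le u\le p-d_i$, some $(j,t)\in F_i$ satisfies $u<t\le u+d_i$.
\end{enumerate}
Then there is a separated problem with gaps $s_i=z+d_i$ and equal source entropies whose loss is at least
\begin{equation}
\frac1\nu\sum_{i=1}^M\frac1{d_i}.
\end{equation}
\end{lemma}
\begin{proof}
A linear code that gives this bound is constructed in Appendix~\ref{app-code}.
\end{proof}

\subsection{The Converse Inequalities}\label{sec-conv}
The pairs $(\bm R,\bm H)$ with $\gamma\bm R\in\Rsup$ form a closed cone, which is preserved by increasing $\bm R$ or decreasing $\bm H$. To bound the loss by $\gamma$, it is therefore enough to consider a single code and prove $\gamma\bm R\in\Rsup$ for
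\[
R_l=H(W_l),\qquad H_i=H(\bm X_i).
\]
All converse proofs below use this convention. We also number the encoders so that $R_1\le\cdots\le R_L$, and put $P(b)=R_1+\cdots+R_b$.

Informally, the quantity $Q_c^s(b)$ below is the information about the sources of gap at most $s$ that can be charged to any $b$ encoders which include the first $c$.

\begin{lemma}\label{lem-Q}
For every code of a separated problem, there are numbers $Q_c^s(b)$, indexed by integers $s\ge0$ and $0\le c\le b\le L$, that are nondecreasing in $c$ and in $s$ and satisfy
\begin{align}
0\le Q_c^s(b)&\le P(b),\label{Q-cap}\\
Q_c^s(b)&\ge Q_c^{s-1}(b)+G_s, &&\text{if }1\le s\le b,\label{Q-add}\\
Q_c^s(b)&\ge Q^s_{\min\{c,a\}}(a)+Q_z^s(b-a+z)-P(z), &&\text{if }0\le z\le c,\ z\le a\le b.\label{Q-split}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-Q}.
\end{proof}

Inequality \eqref{Q-split} covers $b$ encoders by two groups that have the first $z$ encoders in common. Taking $c=z$ and $a=z+d$ gives
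\[
Q_z^s(b)\ge Q_z^s(b-d)+Q_z^s(z+d)-P(z)\qquad\text{for }z+d\le b\le L.
\]
By induction on $j\ge1$, for any real $h$ and as long as $z+jd\le L$,
\begin{equation}
Q_z^s(z+d)\ge P(z)+dh\quad\Longrightarrow\quad Q_z^s(z+jd)\ge P(z)+jdh.\label{tile}
\end{equation}

\section{The Loss of Superposition Coding}\label{sec-loss}
\subsection{Two Gaps}
We begin with the smallest departure from a constant gap.

\begin{theorem}\label{thm-two}
Let $1\le s<s'$ and $\Delta=s'-s$, and let $r_d\in\{0,\ldots,d-1\}$ be the remainder of $\Delta$ modulo $d$. Then
\begin{equation}
\Gamma(\{s,s'\})=1+\max_{1\le d\le s}\frac{r_d(d-r_d)}{d(d+\Delta)}.\label{two}
\end{equation}
\end{theorem}

\begin{proof}
For $d\in[s]$, we use the notation
\begin{equation}
z=s-d,\qquad r=r_d,\qquad p=s'-z=d+\Delta=kd+r,\qquad\eta=\frac{r(d-r)}{dp},\label{notation}
\end{equation}
where $k\ge1$ is an integer.

\emph{Achievability.} Fix $d$ and let $\nu\ge k$. In $[\nu]\times[p]$, form the pairwise disjoint sets
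\begin{equation}
\{(j+e,\,t+ed):0\le e<k\},\qquad 1\le j\le\nu-k+1,\quad r<t\le d,\label{diagonals}
\end{equation}
and give each of them $d_i=d$. Make every remaining cell a singleton with $d_i=p$.

The function $(j,t)\mapsto jd-t$ is constant on each part. Numbering the parts in nondecreasing order of this value gives condition (a) of Lemma~\ref{lem-code}. The second coordinates of a set in \eqref{diagonals} are all the elements of $[p]$ in one residue class modulo $d$, which gives (b). For the singletons, (b) involves only $u=0$ and is immediate.

The gaps are $z+d=s$ and $z+p=s'$, and the loss is at least
\[
\frac1\nu\left[\frac{\nu p}{p}+(\nu-k+1)(d-r)\Big(\frac1d-\frac kp\Big)\right]=1+\frac{\nu-k+1}{\nu}\,\eta.
\]
Letting $\nu\to\infty$ and maximizing over $d$ proves that $\Gamma(\{s,s'\})$ is at least the right side of \eqref{two}.

\emph{Converse.} We may assume $s'\le L$. Otherwise only the gap $s$ occurs, and the bound $G_s\le P(s)$ proved next already gives $\bm R\in\Rsup$.

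By \eqref{Q-cap} and \eqref{Q-add}, $G_s\le Q_0^s(s)\le P(s)$. Hence there is $h\in[0,R_s]$ with
\[
\sum_{l=1}^s\min\{R_l,h\}=G_s.
\]
Let $z<s$ be the number of encoders with $R_l<h$, put $d=s-z$, and adopt \eqref{notation}. Then $Q_z^s(s)\ge G_s=P(z)+dh$, and \eqref{tile} gives
\[
Q_z^s(s'-r)=Q_z^s(z+kd)\ge P(z)+kdh.
\]
Apply \eqref{Q-split} with $b=c=s'$ in two ways: with $a=s'-r$ and overlap $0$, and with $a=s$ and overlap $s-r=z+d-r$. By monotonicity in $c$, the results are
\begin{align*}
Q_{s'}^s(s')&\ge P(z)+kdh,\\
Q_{s'}^s(s')&\ge P(z)+(k+1)dh-\big[P(z+d-r)-P(z)\big].
\end{align*}
Since the rates are sorted, the bracket is at most $\frac{d-r}{p}[P(s')-P(z)]$. Averaging the two bounds with weights $1-r/d$ and $r/d$ yields
\[
Q_{s'}^s(s')\ge P(z)+ph-\eta\,[P(s')-P(z)].
\]
On the other hand, $P(s')\ge Q_{s'}^{s'}(s')\ge Q_{s'}^s(s')+G_{s'}$. Therefore
\begin{equation}
G_{s'}\le\sum_{l=z+1}^{s'}\big[(1+\eta)R_l-h\big].\label{two-last}
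\end{equation}
The two tuples with coordinates $\min\{R_l,h\}$ and $(1+\eta)R_l-\min\{R_l,h\}$ are nonnegative and nondecreasing in $l$. The first lies in $\cR(L,s,G_s)$ by the choice of $h$, and the second lies in $\cR(L,s',G_{s'})$ by \eqref{two-last}. Their sum $(1+\eta)\bm R$ thus lies in $\Rsup$.
\end{proof}

\begin{example}
The loss is not monotone in the difference of the gaps:
\[
\Gamma(\{2,3\})=\tfrac76,\qquad\Gamma(\{2,4\})=1,\qquad\Gamma(\{2,5\})=\tfrac{11}{10}.
\]
Nor is it enough for one gap to divide the other, since $\Gamma(\{3,6\})=\frac{11}{10}$.
\end{example}

\subsection{The General Case of $m$ Gaps}
Define
\begin{equation}
\gamma_m=2m\big(1-2^{-1/m}\big)=2\int_0^{\ln2}e^{-x/m}\,dx.
\end{equation}
This sequence starts with $\gamma_1=1$ and $\gamma_2=4-2\sqrt2$, and it increases to $2\ln2$. The following theorem is our main result.

\begin{theorem}\label{thm-m}
Every separated problem with at most $m$ distinct gaps satisfies
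\begin{equation}
\gamma_m\cR\subseteq\Rsup\subseteq\cR.
\end{equation}
Moreover, the constant is the best possible: $\sup_{|\cS|\le m}\Gamma(\cS)=\gamma_m$ for every $m\ge1$.
\end{theorem}

The converse rests on a family of outer bounds. For $y,w>0$, let $\langle y\rangle_w$ be the largest number of the form $2^kw$, $k\in\mathbb Z$, that does not exceed $y$. The next lemma says that the inequalities describing $\Rsup$ hold for all codes once their coefficients are rounded down in this way.

\begin{lemma}\label{lem-dyadic}
For every code of a separated problem, every strictly positive $\bm\lambda$, and every $w>0$,
\begin{equation}
\bm\lambda\cdot\bm R\ge\sum_{i=1}^M\big\langle f_{s_i}(\bm\lambda)\big\rangle_w\,H_i.\label{dyadic}
\end{equation}
\end{lemma}

\begin{proof}
Extend $P$ to the real interval $[0,L]$, and $Q_c^s$ to the real interval $[c,L]$, by linear interpolation. Then \eqref{Q-cap} and \eqref{Q-add} hold for real $b$. We first show that, for integers $c',c$ and real numbers $z,x$ with $0\le c'\le z\le c\le x\le L$,
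\begin{equation}
Q_c^s(x)+P(z)\ge2\,Q_{c'}^s\Big(\frac{x+z}2\Big).\label{halve}
\end{equation}
If $x$ and $z$ are integers, apply \eqref{Q-split} with $b=x$ and $a=\lfloor(x+z)/2\rfloor$. The second group has size $\lceil(x+z)/2\rceil$, and both subscripts are at least $c'$, so \eqref{halve} follows. The lines on which $x$, $z$, or $x+z$ is an integer cut the domain of \eqref{halve} into triangles, or segments if the domain is degenerate, with integer vertices. All three terms of \eqref{halve} are affine on each piece. This proves \eqref{halve} in general.

Halving $w$ does not change \eqref{dyadic}, so assume $w\le\min_l\lambda_l$. For $k\ge0$, put
\[
w_k=2^kw,\qquad x_k=\sum_{l=1}^L\min\Big\{1,\frac{\lambda_l}{w_k}\Big\},\qquad c_k=|\{l:\lambda_l\ge w_k\}|.
\]
Then $x_0=L$, the sequence $x_k$ decreases to $0$, and $c_k\le x_k$. Define also
\[
\zeta_{k,l}=\frac{\min\{\lambda_l,w_{k+1}\}-\min\{\lambda_l,w_k\}}{w_k}\in[0,1],\qquad z_k=\sum_{l=1}^L\zeta_{k,l}=2x_{k+1}-x_k.
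\]
We have $\zeta_{k,l}=1$ if $\lambda_l\ge w_{k+1}$, and $\zeta_{k,l}=0$ if $\lambda_l<w_k$. Hence $c_{k+1}\le z_k\le c_k$. Since the rates are sorted, $P(z)$ is the minimum of $\sum_l\zeta_lR_l$ over all $\bm\zeta\in[0,1]^L$ with coordinate sum $z$. In particular,
\begin{equation}
P(z_k)\le\sum_{l=1}^L\zeta_{k,l}R_l.\label{Pz}
\end{equation}

Let $q_k=Q_{c_k}^{\lfloor x_k\rfloor}(x_k)$. Using \eqref{Q-add} for each integer $s\in(x_{k+1},x_k]$, and then \eqref{halve}, we obtain
\begin{equation}
q_k\ge Q_{c_k}^{\lfloor x_{k+1}\rfloor}(x_k)+\sum_{x_{k+1}<s\le x_k}G_s\ge2q_{k+1}-P(z_k)+\sum_{x_{k+1}<s\le x_k}G_s.\label{recursion}
\end{equation}
Choose $T$ with $x_T<1$, and let $k(i)<T$ be the index with $x_{k(i)+1}<s_i\le x_{k(i)}$. Multiply \eqref{recursion} by $w_k$ and sum over $0\le k<T$. The terms $w_kq_k$ telescope, and $q_T\ge0$. Thus
\begin{align}
\sum_{i=1}^Mw_{k(i)}H_i&\le w_0q_0+\sum_{k<T}w_kP(z_k)\nonumber\\
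&\le\sum_{l=1}^L\Big(w_0+\sum_{k<T}w_k\zeta_{k,l}\Big)R_l\label{telescope}\\
&=\sum_{l=1}^L\min\{\lambda_l,w_T\}R_l\le\bm\lambda\cdot\bm R,\nonumber
\end{align}
where \eqref{telescope} follows from \eqref{Q-cap} and \eqref{Pz}.

It remains to compare the coefficients. Suppose that $x_k<s\le L$, so that $c_k<s$. Give rate $0$ to the $c_k$ encoders with $\lambda_l\ge w_k$, and rate $1/(s-c_k)$ to the others. This tuple lies in $\cR(L,s,1)$, whence
\[
f_s(\bm\lambda)\le w_k\,\frac{x_k-c_k}{s-c_k}<w_k.
\]
With $s=s_i$ and $k=k(i)+1$, this gives $\langle f_{s_i}(\bm\lambda)\rangle_w\le w_{k(i)}$, and \eqref{dyadic} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-m}]
\emph{Converse.} Fix a strictly positive $\bm\lambda$. Multiply each $f_{s_i}(\bm\lambda)$ by the power of two that brings it into $[1,2)$. Let $y_1<\cdots<y_\mu$ be the distinct values obtained, so that $\mu\le m$. Put
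\[
y_0=\frac{y_\mu}{2},\qquad\theta_e=2\Big(1-\frac{y_{e-1}}{y_e}\Big)>0\quad\text{for }e\in[\mu].
\]
The number $\langle y_j\rangle_{y_e}$ equals $y_e$ if $e\le j$, and $y_e/2$ if $e>j$. Therefore
\[
\sum_{e=1}^\mu\theta_e\langle y_j\rangle_{y_e}=2(y_j-y_0)+(y_\mu-y_j)=y_j\qquad\text{for }j\in[\mu].
\]
Since $\langle2y\rangle_w=2\langle y\rangle_w$, the same identity holds with any $f_{s_i}(\bm\lambda)$ in place of $y_j$. Multiplying \eqref{dyadic} for $w=y_e$ by $\theta_e$ and summing over $e$ gives
\[
\Big(\sum_{e=1}^\mu\theta_e\Big)\bm\lambda\cdot\bm R\ge\sum_{i=1}^Mf_{s_i}(\bm\lambda)H_i.
\]
The ratios $y_{e-1}/y_e$ have product $1/2$, so their sum is at least $\mu2^{-1/\mu}$ by the inequality of arithmetic and geometric means. Hence $\sum_e\theta_e\le\gamma_\mu\le\gamma_m$, and \eqref{dual} gives $\gamma_m\bm R\in\Rsup$.

\emph{Achievability.} Let $p$ be even, and put $g_e=\lceil p\,2^{-e/m}\rceil$ for $0\le e\le m$, so that $g_0=p$ and $g_m=p/2$. In Lemma~\ref{lem-code}, take $z=0$, $\nu=1$, $M=p$, and
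\begin{equation}
F_i=\{(1,p+1-i)\},\qquad d_i=g_e\quad\text{if }g_{e+1}<\max\{i,p+1-i\}\le g_e.\label{extremal}
\end{equation}
Condition (a) is clear. Condition (b) holds because $p-d_i<p+1-i\le d_i$. Only the gaps $g_0,\ldots,g_{m-1}$ occur. As $i$ runs over $[p]$, the maximum in \eqref{extremal} takes each integer value in $(p/2,p]$ twice. The loss is therefore at least
\[
\sum_{i=1}^p\frac1{d_i}=2\sum_{e=0}^{m-1}\frac{g_e-g_{e+1}}{g_e},
\]
which tends to $\gamma_m$ as $p\to\infty$.
\end{proof}

Letting $m\to\infty$ and using \eqref{dual}, we obtain an outer bound with no restriction on the gaps.

\begin{corollary}
In every separated problem, each admissible tuple satisfies
\[
\sum_{l=1}^L\lambda_lR_l\ge\frac1{2\ln2}\sum_{i=1}^Mf_{s_i}(\bm\lambda)H_i\qquad\text{for all }\bm\lambda\ge\bm0.
\]
No constant larger than $1/(2\ln2)$ is valid for all separated problems.
\end{corollary}

\section{Optimality of Superposition Coding}\label{sec-opt}
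Since $\gamma_1=1$, superposition coding achieves the entire rate region of every separated problem with a constant gap. In particular, this proves the statement in \cite[Remark~3]{sliding}. We now find all gap sets for which the same conclusion holds.

\begin{theorem}\label{thm-lcm}
Let $\cS$ be a nonempty set of positive integers. Then $\cR=\Rsup$ for every separated problem with gaps in $\cS$ if and only if
\begin{equation}
\lcm(1,2,\ldots,s)\ \text{ divides }\ s'-s\qquad\text{for all }s<s'\text{ in }\cS.\label{lcm}
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{lcm} fails for a pair $s<s'$, then $r_d\ne0$ for some $d\le s$, and Theorem~\ref{thm-two} gives $\Gamma(\cS)>1$.

Now assume \eqref{lcm}, and consider a code for a separated problem whose distinct gaps are $g_1<\cdots<g_m$ in $\cS$. Put
\[
\Phi(b,h)=\sum_{l=1}^b\min\{R_l,h\},\qquad g_0=h_0=z_0=0.
\]
We construct $h_1\le\cdots\le h_m$ with $0\le h_e\le R_{g_e}$ such that, for $z_e=|\{l:R_l<h_e\}|<g_e$,
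\begin{equation}
Q_{z_e}^{g_e}(g_e)\ge\Phi(g_e,h_e)=\Phi(g_e,h_{e-1})+G_{g_e}.\label{levels}
\end{equation}
Suppose that $h_{e-1}$ has been constructed, and write $h=h_{e-1}$ and $z=z_{e-1}$. We claim that
\begin{equation}
Q_z^{g_{e-1}}(g_e)\ge\Phi(g_e,h).\label{extend}
\end{equation}
For $e=1$, the right side is zero. For $e>1$, the integer $d=g_{e-1}-z$ lies in $[g_{e-1}]$, so it divides $g_e-g_{e-1}$ by \eqref{lcm}. It therefore divides $g_e-z$. Since $\Phi(b,h)=P(z)+(b-z)h$ for $b\ge z$, the claim follows from \eqref{levels} for $e-1$ and \eqref{tile}.

Combining \eqref{extend} with \eqref{Q-cap}, \eqref{Q-add}, and monotonicity in $s$, we have
\[
\Phi(g_e,h)+G_{g_e}\le Q_z^{g_e}(g_e)\le P(g_e)=\Phi(g_e,R_{g_e}).
\]
By continuity, some $h_e\in[h,R_{g_e}]$ satisfies the equality in \eqref{levels}. The inequality in \eqref{levels} then holds because $z_e\ge z$. This completes the construction.

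For each $e$, the tuple with coordinates $\min\{R_l,h_e\}-\min\{R_l,h_{e-1}\}$ is nonnegative and nondecreasing in $l$. Its first $g_e$ coordinates sum to $G_{g_e}$, so it lies in $\cR(L,g_e,G_{g_e})$. The sum of these $m$ tuples is at most $\bm R$ in every coordinate. Hence $\bm R\in\Rsup$.
\end{proof}

\begin{example}
The sets $\{s\}$, $\{1,s\}$, $\{3,9\}$, and $\{1,2,4,16\}$ satisfy \eqref{lcm}. The smallest gap above $10$ that can always be combined with the gap $10$ without loss is $2530$.
\end{example}

\begin{remark}
Theorem~\ref{thm-lcm} concerns all separated problems with gaps in $\cS$. A particular problem may have no loss even though its gaps violate \eqref{lcm}. Classical SMDC, whose gaps are $1,2,\ldots,L$, is an example for $L\geq3$ \cite{YZ}.
\end{remark}

\section{Conclusion}\label{sec-concl}
For multilevel secret sharing with separated ramps, we have determined the largest possible advantage of joint coding over superposition coding. It is a factor $2m(1-2^{-1/m})$ with at most $m$ distinct gaps, and a factor $2\ln2$ overall. We have also found its value for every pair of gaps, and all gap sets for which there is no advantage.

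These values are suprema over systems of all sizes. We have not determined the worst case for each fixed number of encoders, or the rate region of each individual separated problem. Problems in which a protected ramp overlaps another ramp, such as the general sliding problem of \cite{sliding}, are outside the scope of our converse.

\appendices
\section{Proof of Lemma~\ref{lem-code}}\label{app-code}
Choose the thresholds
\[
N_1=p,\qquad\alpha_i=N_i+z+d_i,\qquad N_{i+1}=\alpha_i,\qquad L=\alpha_M.
\]
The problem is separated and has gaps $z+d_i$. Put $\beta_i=\alpha_i-z=N_i+d_i$, so that $p<\beta_1<\cdots<\beta_M$. Declare $z$ encoders silent, $p$ encoders small, and the others large. Take a prime $q>L$, and assign distinct nonzero points $\xi_l\in\mathbb F_q$ to the encoders. Every source is one uniform symbol of $\mathbb F_q$, and rates are measured in symbols.

To \emph{share a symbol with threshold} $\theta$, choose a fresh uniformly random polynomial of degree less than $\theta$ with that constant term, and give its value at $\xi_l$ to each large encoder $l$. Any $\theta$ of these values determine the symbol, and fewer values are independent of it \cite{Shamir}. We allow $\theta$ to exceed the number of large encoders.

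\subsection{Encoding}
Let the keys $Z_{j,t}$, $(j,t)\in[\nu]\times[p]$, be independent and uniform in $\mathbb F_q$. Define
\[
\phi_j(x)=\sum_{t=1}^pZ_{j,t}\,x^{t-1},\qquad C_i=\bm X_i+\sum_{(j,t)\in F_i}Z_{j,t}.
\]
\begin{itemize}
\item A silent encoder stores nothing.
\item A small encoder $l$ stores $\phi_1(\xi_l),\ldots,\phi_\nu(\xi_l)$.
\item Among the large encoders, each $C_i$ is shared with threshold $\beta_i-p$, and each $Z_{j,t}$ with $(j,t)\in F_i$ is shared with threshold $\beta_i-t+1$.
\end{itemize}

\subsection{Reconstruction}
Consider $\alpha_i$ encoders, of which $u$ are small and $v$ are large. Then $v\ge\beta_i-u\ge\beta_i-p$, so they recover $C_i$.

Fix $(j,t)\in F_i$. We recover $Z_{j,t'}$ for $t'=p,p-1,\ldots,t$ in turn. By (a), the cell $(j,t')$ belongs to some $F_{i'}$ with $i'\le i$. If $t'>u$, then $v\ge\beta_i-u\ge\beta_{i'}-t'+1$, and the large encoders supply $Z_{j,t'}$. If $t'\le u$, subtract the terms already recovered from $\phi_j$. What remains has degree less than $t'\le u$, so it can be interpolated from the small encoders. Thus all keys in $C_i$ are recovered, and so is $\bm X_i$.

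\subsection{Security}
Let $|\cA|\le N_i$, and suppose that $\cA$ contains $u$ small and $v\le N_i-u$ large encoders. Let $V$ consist of the outputs of the small encoders in $\cA$ and all shared symbols whose threshold is at most $v$. Given the sources and the keys $Z_{j,t}$, the distribution of $W_{\cA}$ depends only on $V$. It suffices to show that $V$ is independent of $\bm X_i$.

If $u>p-d_i$, then $v<\beta_i-p$, so $V$ does not contain $C_i$. It is then a function of the keys and the other sources, and independence follows.

If $u\le p-d_i$, use (b) to choose $(j,t)\in F_i$ with $u<t\le u+d_i$. By (a), a cell $(j,t')$ with $t'\le t$ belongs to some $F_{i'}$ with $i'\ge i$. Its key has threshold
\[
\beta_{i'}-t'+1\ge\beta_i-t+1\ge N_i-u+1>v,
\]
and hence is not among the shared symbols in $V$. The polynomial
\[
\psi(x)=x^{t-1-u}\prod_{l\in\cA\text{ small}}(x-\xi_l)
\]
is monic of degree $t-1$. For $\delta\in\mathbb F_q$, replace $\phi_j$ by $\phi_j+\delta\psi$, and shift the sources so that $C_1,\ldots,C_M$ are unchanged. This is a translation of the uniformly distributed vector of sources and keys, and it fixes $V$. By (a), $(j,t)$ is the only cell of $F_i$ with first coordinate $j$, so the translation subtracts exactly $\delta$ from $\bm X_i$. As $\delta$ is arbitrary, $\bm X_i$ is uniform given $V$. This proves \eqref{secure}.

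\subsection{Comparison with Superposition Coding}
The rate tuple $\bm R$ of this code is $0$ on the silent encoders and $\nu$ on the small encoders. Suppose that $\gamma\bm R=\sum_i\bm r^i$ with $\bm r^i\in\cR(L,z+d_i,1)$. Each $\bm r^i$ vanishes on the silent encoders, so its sum over any $d_i$ small encoders is at least $1$. Its average over the small encoders is therefore at least $1/d_i$. Summing over $i$ gives $\gamma\nu\ge\sum_i1/d_i$, and Lemma~\ref{lem-code} is proved.

\begin{remark}
In the codes \eqref{extremal}, which approach $\gamma_m$, every $d_i$ exceeds $p/2$. For $i'>i$, the threshold of $C_{i'}$ is then at least $N_i+d_i+d_{i'}-p>N_i$, so $C_{i'}$ is not in $V$. The translation above can thus leave all sources other than $\bm X_i$ fixed. Hence $\bm X_i$ stays secret even if every other source is revealed, and the full factor is approached without using any source as a key.
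\end{remark}

\section{Proof of Lemma~\ref{lem-Q}}\label{app-Q}
We first note that
\begin{equation}
H(\bm X_i|W_{\cA},\bm X_{<i})=H_i\qquad\text{if }|\cA|=N_i.\label{cond-secure}
\end{equation}
For $N_i=0$, this is the independence of the sources. For $N_i>0$, conditions \eqref{separated} and \eqref{recover} show that $W_{\cA}$ determines $\bm X_{<i}$, and \eqref{secure} applies.

\subsection{Definition of $Q$ and Proof of \eqref{Q-cap}}
For a list $\tau$, let $\tau[j]$ be the set of its first $j$ entries. A \emph{schedule} for Encoder-$l$ consists of an ordering $\tau$ of $\cL\setminus\{l\}$, a set $\cJ\subseteq[M]$, and integers $(j_i)_{i\in\cJ}$ that are nondecreasing in $i$ and satisfy $N_i\le j_i<\alpha_i$. Its \emph{value} is
\begin{equation}
\sum_{i\in\cJ}I\big(\bm X_i;W_l\,\big|\,W_{\tau[j_i]},\bm X_{<i}\big).\label{value}
\end{equation}
The term of index $i$ equals
\[
H(W_l|W_{\tau[j_i]},\bm X_{<i})-H(W_l|W_{\tau[j_i]},\bm X_{<i},\bm X_i).
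\]
The entropy subtracted here is at least the first entropy of the next term, because that term conditions on all the same variables. Hence the value of every schedule lies in $[0,R_l]$.

A \emph{frame} is a pair $(\cB,\pi)$, where $\cB\subseteq\cL$ and $\pi$ is an ordering of $\cL\setminus\cB$. For $l\in\cB$, let $\cB_{<l}$ and $\cB_{>l}$ be the sets of smaller and larger elements of $\cB$. A schedule for Encoder-$l$ \emph{fits} the frame if
\begin{enumerate}
\item[(i)] $\tau$ lists first $\cB_{<l}$ in some order, then $\pi$, and then $\cB_{>l}$ in some order;
\item[(ii)] $j_i\le|\cB_{<l}|$ for every $i\in\cJ$ with $N_i=0$.
\end{enumerate}
Let $v^s(l;\cB,\pi)$ be the largest value of a fitting schedule in which $s_i\le s$ for all $i\in\cJ$. The choice $\cJ=\emptyset$ is allowed. Define
\begin{equation}
Q_c^s(b)=\min\Big\{\sum_{l\in\cB}v^s(l;\cB,\pi):(\cB,\pi)\text{ is a frame},\ [c]\subseteq\cB,\ |\cB|=b\Big\}.\label{defQ}
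\end{equation}
Increasing $c$ removes frames and increasing $s$ adds schedules, so $Q_c^s(b)$ is nondecreasing in both. Taking $\cB=[b]$ proves \eqref{Q-cap}.

In the rest of the proof, $(\cB,\pi)$ is any frame in \eqref{defQ}, and $\cB=\{l_1<\cdots<l_b\}$.

\subsection{Proof of \eqref{Q-add}}
For each $l\in\cB$, start with a schedule attaining $v^{s-1}(l;\cB,\pi)$. We insert each source $i$ with $s_i=s$ into some of these schedules, without changing their orderings. Put
\[
u=\max\{0,\,N_i-(L-b)\},\qquad\cA=\{l_1,\ldots,l_u\}\cup\pi[N_i-u].
\]
Then $|\cA|=N_i$. Moreover, $u+s\le b$: this is the hypothesis if $u=0$, and otherwise $u+s=\alpha_i-L+b\le b$.

For $u<t\le u+s$, insert $i$ into the schedule of $l_t$ with
\[
j_i=N_i+t-u-1,
\]
so that $N_i\le j_i<\alpha_i$. By (i), the ordering $\tau$ of this schedule satisfies
\[
\tau[j_i]=\{l_1,\ldots,l_{t-1}\}\cup\pi[N_i-u]=\cA\cup\{l_{u+1},\ldots,l_{t-1}\}.
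\]
By the chain rule, the inserted terms add up to
\[
I\big(\bm X_i;W_{l_{u+1}},\ldots,W_{l_{u+s}}\,\big|\,W_{\cA},\bm X_{<i}\big)=H_i,
\]
where the equality follows from \eqref{recover} and \eqref{cond-secure}.

We check that the results are still fitting schedules. If $N_i=0$, then $u=0$ and $j_i=t-1=|\cB_{<l_t}|$, so (ii) holds. For indices $i'<i''$ in one schedule, the inequality $j_{i'}\le j_{i''}$ is automatic when $\alpha_{i'}\le N_{i''}$. By \eqref{separated}, the only other case is $N_{i'}=N_{i''}=0$. Then $s_{i'}<s_{i''}\le s$, so $i'$ was present before the insertions. If $i''$ was also present, nothing has changed. If $i''$ is new, then $j_{i'}\le|\cB_{<l_t}|=j_{i''}$ by (ii).

The insertions raise the total value by $G_s$. Minimizing over frames proves \eqref{Q-add}.

\subsection{Proof of \eqref{Q-split}}
Since $z\le c$, the first $z$ elements of $\cB$ form $[z]$. Define two frames by
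\begin{align*}
\cB'&=\{l_1,\ldots,l_a\}, & \pi'&=(\pi,l_{a+1},\ldots,l_b),\\
\cB''&=[z]\cup\{l_{a+1},\ldots,l_b\}, & \pi''&=(l_{z+1},\ldots,l_a,\pi).
\end{align*}
The set $\cB'$ has size $a$ and contains $[\min\{c,a\}]$. The set $\cB''$ has size $b-a+z$ and contains $[z]$.

If $l\in\cB'$, then a schedule for $l$ that fits $(\cB',\pi')$ also fits $(\cB,\pi)$. Indeed, $\cB'_{<l}=\cB_{<l}$, and the entries appended to $\pi$ are larger than $l$. If $l\in\cB\setminus\cB'$, then a schedule for $l$ that fits $(\cB'',\pi'')$ also fits $(\cB,\pi)$. Here $\cB''_{>l}=\cB_{>l}$, the entries placed before $\pi$ are smaller than $l$, and $|\cB''_{<l}|\le|\cB_{<l}|$. Consequently,
\begin{align*}
\sum_{l\in\cB}v^s(l;\cB,\pi)&\ge\sum_{l\in\cB'}v^s(l;\cB',\pi')+\sum_{l\in\cB''}v^s(l;\cB'',\pi'')-\sum_{l=1}^zv^s(l;\cB'',\pi'')\\
&\ge Q_{\min\{c,a\}}^s(a)+Q_z^s(b-a+z)-P(z),
\end{align*}
where the last step uses $v^s(l;\cB'',\pi'')\le R_l$. Minimizing over $(\cB,\pi)$ proves \eqref{Q-split} and completes the proof of Lemma~\ref{lem-Q}.

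\end{document}
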